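# The Price of Quantization in ARX Identification Using Sensors with Adjustable Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract** A stable, stationary ARX system with $p$ poles is driven by an observed i.i.d. input with finite moments. It is measured by an $L$-level sensor whose thresholds can be reset at each step. We bound what can be learned, from both sides, by comparison with linear sensors that add white noise. For log-concave noise of unknown law, one algorithm matches the input-driven information of a linear sensor of Shannon rate $\log L-O(1)$. For Gaussian noise, no threshold strategy asymptotically gives more than twice the information on the input coefficients of a linear sensor of rate $\log L+O(\log 2p)$. We then determine the worst-case *price* of the sensor, for Gaussian noise and more input coefficients than poles. The price is the factor by which the asymptotic variance of the first input coefficient must grow, and it is $(\Theta(1+p/\log L))^{2p}$. For a binary sensor it thus lies between $(cp)^{2p}$ and $(Kp)^{2p}$, while for FIR systems it is $\pi/2$. One bit per pole is the critical resolution: with $\gamma p$ bits, $0<\gamma<1$, the price is exponential in $p$ with an explicit exponent, and with $p$ bits it tends to one.

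## 1. INTRODUCTION

Identification from quantized data has a large literature (Wang et al. [2010]). Csáji and Weyer [2012] showed that a stable ARX system can be identified consistently through a *binary* sensor if its threshold can be moved at each step. Their method needs neither the noise distribution nor control of the input. It leaves a basic question open: how much of the information in the output can be recovered by moving the threshold as well as possible?

For FIR systems with Gaussian noise, the variance grows by the factor $\pi/2$ (You [2015]; see also Kipnis and Duchi [2022]). For ARX systems, Liu et al. [2026] remove the loss altogether with one bit per sample. Their encoder, however, sees the exact outputs and runs least squares before it transmits, which a threshold sensor cannot do. Shi et al. [2026] optimize fixed thresholds by simulation, since the information has no closed form. We know of no earlier result that quantifies the loss caused by the dynamics over all adaptive strategies.

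We show that this loss is governed by Shannon's formula for an additive white noise channel, and that it can be superexponential in the order. The setting is that of Assumptions 1–3 below.

- For log-concave noise, an $L$-level sensor can imitate a linear sensor of rate $\log L-O(1)$, without knowledge of the system or the noise law (Theorem 1).
- For Gaussian noise, its information on the input coefficients is asymptotically at most twice that of a linear sensor of rate $\log L+O(\log 2p)$ (Theorem 2).
- For Gaussian noise and more input coefficients than poles, the worst-case price for the first input coefficient is $(\Theta(1+p/\log L))^{2p}$, and the critical resolution is $p$ bits (Theorems 3 and 4).

The lower bounds apply to both algorithms of Csáji and Weyer [2012]. Unlike the hardness results of Tsiamis and Pappas [2021], they are not due to poor excitation: with exact outputs, the coefficient in question has the same asymptotic variance for every system.

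Several ingredients have precedents. Thresholds placed at a prediction appear in Ribeiro et al. [2006], Kamilov et al. [2012] and Algorithm II of Csáji and Weyer [2012]. Unbiased reconstruction by dithering is classical (Masry and Cambanis [1981]), as is the white noise model of predictive quantization (Zamir et al. [2008], Derpich and Østergaard [2012]). Constants of size $(Kp)^p$ occur in the one-bit modulators of Güntürk [2003]. Lemma 3 uses a computation known as strong self-concordance of the logarithmic barrier (Laddha et al. [2020]). Lemma 4 is in the spirit of Lasota and Yorke [1973], and the test function of Section 5 is in the spirit of Borwein et al. [1999].

### 1.1 Outline

Section 2 sets up the problem and introduces the equivalent noise level. Section 3 constructs the estimator, and Section 4 proves the bound for all strategies. Section 5 determines the worst-case price, and Section 6 lists what remains open.

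### 1.2 Notations

Logarithms are natural, $\mathbb I(\cdot)$ is the indicator, $\|\cdot\|$ is the Euclidean norm and $z^{-1}$ is the backward shift. We write $\langle f\rangle\triangleq\frac1{2\pi}\int_{-\pi}^{\pi}f(e^{i\omega})\,d\omega$. The letters $c,K$ denote positive absolute constants that may change between occurrences; $c_0,K_0$ are fixed ones.

An estimator has *asymptotic covariance at most $P$* if $\sqrt n(\hat\theta_n-\theta)=Z_n+o_{\mathbb P}(1)$ with $\mathbb E[Z_nZ_n^T]\preceq P+o(1)$. The experiment may depend on the horizon $n$.

## 2. PRELIMINARIES

### 2.1 Problem Setting

The system and the sensor are

$$A(z)X_t=B(z)U_t+N_t,\qquad Y_t\triangleq\sum_{j=1}^{L-1}\mathbb I(X_t\le C_{t,j}),\tag{1}$$

where $A(z)=1-\sum_{i=1}^pa_iz^{-i}$, $B(z)=\sum_{i=1}^qb_iz^{-i}$ and $L\ge2$. The case $L=2$ is the binary sensor. The parameter is $\theta=(a,b)$. The user sees the inputs $U_t$ and the readings $Y_t$.

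A *strategy* selects the thresholds $C_{t,j}$ measurably from the inputs, the earlier readings and independent random numbers. In the lower bounds it may know $A$, the noise variance and the whole input sequence.

We write $X_t=G(z)U_t+V_t$, where $G\triangleq B/A$ and $V_t\triangleq A(z)^{-1}N_t$.

### 2.2 System Assumptions

*Assumption 1.* $(N_t)$ is i.i.d., with zero mean, variance $\sigma^2>0$ and a log-concave density.

*Assumption 2.* $(U_t)$ is i.i.d. and independent of $(N_t)$, with zero mean, variance $\sigma_u^2>0$ and finite moments of all orders.

*Assumption 3.* The orders $p,q\ge1$ are known. The roots of $A$ lie in the open unit disc and the system is in steady state. As polynomials in $z^{-1}$, $A$ and $B$ are coprime, and $(a_p,b_q)\ne(0,0)$.

### 2.3 The Equivalent Noise Level

The spectral density of $V$ is $\Phi\triangleq\sigma^2/|A|^2$. Consider a linear sensor that adds white noise of variance $r$ to the output. Its Shannon *rate* is $\frac12\langle\log(1+\Phi/r)\rangle$, which decreases continuously from $\infty$ to $0$ as $r$ grows. For $R>0$, define $r(R)$ and $S(R)$ by

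$$\tfrac12\langle\log(1+\Phi/r(R))\rangle=R,\qquad S(R)\triangleq\exp\langle\log(\Phi+r(R))\rangle=e^{2R}r(R).\tag{2}$$

We use the Kolmogorov–Szegő formula (Brockwell and Davis [1991]): a stationary sequence with positive continuous spectral density $f$ has one-step linear prediction error variance $\exp\langle\log f\rangle$.

Both $r$ and $S$ are decreasing, and $\langle\log|A|\rangle=0$. Hence

$$S(R)\ge\sigma^2,\qquad r(R+x)\le e^{-2x}r(R)\quad(x\ge0).\tag{3}$$

The *input-driven information* of the linear sensor is

$$M(r)\triangleq\sigma_u^2\left\langle\frac{\nabla_\theta G\,(\nabla_\theta G)^*}{\Phi+r}\right\rangle .$$

It is positive definite by Assumption 3. Its block $M_b(r)$ for $b$ is the Fisher information rate about $b$ when all noises are Gaussian.

*Lemma 1.* Let $S_p(R)$ be the value in (2) for $A=(1-z^{-1})^p$ and $\sigma=1$. Then

$$\sup_{A\ \text{stable}}S(R)/\sigma^2=S_p(R)\le\big(e(1+p/R)\big)^{2p}.$$

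*Proof.* Let $\sigma=1$, and let $\lambda_1,\dots,\lambda_p$ be the roots of $A$. The function $u\mapsto\log(1+e^{-2u}/r)$ is convex. So the rate at level $r$ is at most the average over $j$ of the rates for $(1-\lambda_jz^{-1})^p$.

Such a rate equals $\frac12\langle\log(|1-\lambda z^{-1}|^{2p}+1/r)\rangle$. This is continuous, subharmonic and rotation invariant in $\lambda$, so on the closed unit disc it is largest at $\lambda=1$. The equality follows.

For the bound, put $\omega_0=\frac\pi2r^{-1/(2p)}$ and use $|1-e^{i\omega}|\ge2|\omega|/\pi$:

$$R\le\frac1{2\pi}\int_0^\infty\log\big(1+(\omega_0/\omega)^{2p}\big)d\omega=\frac{\omega_0}{2\sin(\pi/2p)}\le\frac{p\,\omega_0}2 .$$

Thus $r\le(p/R)^{2p}$, and $S_p(R)\le(ep/R)^{2p}$ for $R\le p$. For $R>p$ use $S_p(R)\le S_p(p)$. $\square$

## 3. ESTIMATION WITH PREDICTIVE THRESHOLDS

### 3.1 Unbiased Reconstruction

Let $\ell=L-1$ and $\tau(u)=\tan(\pi(u-\frac12))$. To measure a number $\zeta$, choose a *centre* $m$ and a *scale* $s>0$, and draw a dither $\Xi$ uniformly from $(0,1)$. Set $u_j=(j-1+\Xi)/\ell$ and use the thresholds $C_j=m+s\tau(u_j)$, $j=1,\dots,\ell$. The reading determines

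$$\tilde\zeta\triangleq m+\frac s\ell\sum_{j=1}^{\ell}\tau'(u_j)\big[\mathbb I(\zeta>C_j)-\mathbb I(u_j<\tfrac12)\big].\tag{4}$$

Let $x=(\zeta-m)/s$. Then (4) contains a randomly shifted Riemann sum for $\int_{1/2}^{\tau^{-1}(x)}\tau'=x$. The integrand is monotone on this interval, with maximum $\pi(1+x^2)$. Each superlevel set is an interval, and the number of points $u_j$ in it differs from $\ell$ times its length by at most one. Therefore the error $Q\triangleq\tilde\zeta-\zeta$ satisfies

$$\mathbb E_\Xi[Q]=0,\qquad|Q|\le\pi s(1+x^2)/\ell .\tag{5}$$

If $m=0$, inserting the factor $2C_j$ into the sum in (4) gives an unbiased estimate of $\zeta^2$. It is bounded by a polynomial in $|\zeta|$.

### 3.2 Choosing the Centre and the Scale

Suppose for now that $V$ is measured and that its law is known. The *predictive rule* takes $m_t$ and $s_t$ to be the conditional mean and standard deviation of $V_t$, given the dithers and readings at times $1,\dots,t-1$.

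*Lemma 2.* There is an absolute $c_0>0$ such that the predictive rule satisfies

$$\limsup_{t\to\infty}\mathbb E[Q_t^2]\le r\big(\tfrac12\log(1+3c_0L^2)\big).$$

*Proof.* Log-concavity is preserved by products, linear images, weak limits and restriction to convex sets (Prékopa [1973], Borell [1974]). Given the dithers, the earlier readings restrict $(V_1,\dots,V_{t-1})$ to a box. So $V_t$ is conditionally log-concave.

A log-concave variable has kurtosis at most an absolute constant (Borell [1974]). By (5) and $\ell\ge L/2$, we can therefore choose $c_0$ so that

$$\mathbb E[Q_t^2]\le\mathbb E[s_t^2]/(3c_0L^2).$$

In particular, $\bar r\triangleq\limsup\mathbb E[Q_t^2]$ is finite.

By (5), the errors $Q_t$ are orthogonal to each other and to the whole sequence $V$. The conditional mean is at least as good as any finite linear predictor, so

$$\mathbb E[s_t^2]\le\mathbb E\Big(V_t-\sum_jh_j\tilde V_{t-j}\Big)^2=\mathbb E\Big(V_t-\sum_jh_jV_{t-j}\Big)^2+\sum_jh_j^2\,\mathbb E[Q_{t-j}^2].$$

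Let $t\to\infty$ and then minimize over $h$. The Kolmogorov–Szegő formula gives

$$3c_0L^2\,\bar r\le\exp\langle\log(\Phi+\bar r)\rangle-\bar r .$$

So either $\bar r=0$, or the rate at level $\bar r$ is at least $\frac12\log(1+3c_0L^2)$. $\square$

### 3.3 The Algorithm

Define

$$R_-\triangleq\tfrac12\log(1+c_0L^2),\qquad r_j\triangleq r\big(\tfrac12\log(1+jc_0L^2)\big),$$

so that $r_3<r_2<r_1=r(R_-)$.

A *block rule* of length $T$ specifies $m_t$ and $s_t$, $t\le T$, as Borel functions of the earlier dithers and readings in the block. We require $|m_t|$, $s_t$ and $1/s_t$ to be bounded. The rule is applied to consecutive blocks. Its *loss* is $T^{-1}\sum_{t\le T}\mathbb E[Q_t^2]$ when the measured signal is $V$.

Fix an enumeration of the block rules that are rational-valued step functions on dyadic cubes. With $n_0=\lfloor n^{2/3}\rfloor$, the algorithm has three stages.

1. Measure $X_t$ for $n_0$ steps with $m=0$, $s=1$. Estimate the first $p+q$ impulse response coefficients by $\sum U_{t-k}\tilde X_t/\sum U_{t-k}^2$. Convert them to an estimate $\bar\theta$ by the linear post-processing of Csáji and Weyer [2012]. Estimate $\mathbb E X_t^2$ as in Section 3.1, and deduce estimates of $\sigma^2$, $\mathbb EV_t^2$, $r_1$ and $r_2$.
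2. From now on measure $\zeta_t\triangleq X_t-G_{\bar\theta}U_t$, by adding $G_{\bar\theta}U_t$ to the thresholds. Run each of the first $\lceil\log n\rceil$ rules for $n_0$ steps. Select the first rule for which the average of $\tilde\zeta_t^2$ is below the estimate of $\mathbb EV_t^2+r_2$.
3. Run the selected rule on the remaining samples, and return
$$\hat\theta_n\triangleq\bar\theta+\Big(\sum\bar\eta_t\bar\varphi_t^T\Big)^{-1}\sum\bar\eta_t\tilde\zeta_t .\tag{6}$$

Here $\varphi_t=(\nabla_\theta G)U_t$, and $\eta_t$ is $\varphi_t$ passed through the two-sided filter $1/(\Phi+r_1)$. Bars indicate that the estimates of Stage 1 are used. Inputs outside the record are set to zero, and arbitrary defaults are used if a step is undefined.

*Theorem 1.* Under Assumptions 1–3, $\hat\theta_n$ has asymptotic covariance at most $M(r(R_-))^{-1}$.

*Proof.* Part (i): some listed rule has loss below $r_2$. By Lemma 2, the predictive rule has loss below $r_2$ if $T$ is large. Modify it to use $m=0$, $s=1$ from the first time that $|m_t|$, $s_t$ or $1/s_t$ exceeds a bound. As the bound grows, the errors converge pointwise, and they are dominated by $|Q_t|+\pi(1+V_t^2)$. So some block rule has loss below $r_2$.

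This rule is an almost everywhere limit of listed rules with common bounds. Almost surely no $V_t$ equals a threshold. By induction on $t$, the readings eventually agree and the errors converge. By (5) and dominated convergence, the losses converge.

Part (ii): the first two stages. The correlation estimates have error $O_{\mathbb P}(n^{-1/3})$, since all filters decay geometrically and $(Q_t)$ is a martingale difference sequence. The post-processing is smooth near the true value by Assumption 3. Hence $\bar\theta-\theta=O_{\mathbb P}(n^{-1/3})$. The other estimates of Stage 1 are consistent by the ergodic theorem.

Let $\Gamma_t=\sum_{k\in\mathbb Z}\varrho^{|k|}|U_{t-k}|$, with $\varrho<1$ close to one. After Stage 1 we have $|\zeta_t-V_t|\le\varepsilon_n\Gamma_t$, where $\varepsilon_n=o_{\mathbb P}(1)$. Likewise, the $k$-th filter coefficient of $\bar\eta-\eta$ is at most $\varepsilon_n\varrho^{|k|}$. Truncating the inputs changes the sums in (6) only by $O_{\mathbb P}(1)$.

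Fix a rule, and let $Q_t^\circ$ be its error on $V$ with the same dithers. Perturb $V_t$ by at most $\varepsilon\Gamma_t$ within a block. Almost surely, no reading changes once $\varepsilon$ is small enough. Together with (5), this gives

$$\sup|Q_t-Q_t^\circ|\to0\quad\text{in every }L^k\text{ as }\varepsilon\to0,\tag{7}$$

where the supremum is over all such perturbations.

So for each fixed rule, the average of $\tilde\zeta_t^2$ converges in probability to $\mathbb EV_t^2$ plus the loss. By Part (i), with probability tending to one the selected rule belongs to a fixed finite set of rules with loss at most $r_1$.

Part (iii): the last stage, which has $n-o(n)$ samples. We have

$$\tilde\zeta_t=V_t+Q_t+\bar\varphi_t^T(\theta-\bar\theta)+O_{\mathbb P}(n^{-2/3})\,\Gamma_t,$$

and $n^{-1}\sum\bar\eta_t\bar\varphi_t^T\to M\triangleq M(r_1)$ in probability.

The sums $\sum_tU_{t-k}V_t$ are $O(\sqrt n)$ in $L^2$, uniformly in $k$. Hence $\sum(\bar\eta_t-\eta_t)V_t=o_{\mathbb P}(\sqrt n)$.

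Given $U$, $N$ and the earlier dithers, $\bar\eta_tQ_t-\eta_tQ_t^\circ$ has mean zero. By (7), its sum is also $o_{\mathbb P}(\sqrt n)$. Thus

$$\sqrt n(\hat\theta_n-\theta)=M^{-1}n^{-1/2}\sum\eta_t(V_t+Q_t^\circ)+o_{\mathbb P}(1).$$

Take $Z_n$ to be the leading term on the event found in Part (ii), and zero elsewhere.

The $V$ and $Q^\circ$ contributions are orthogonal, again by (5). For each rule in the finite set, $n^{-1}\sum\eta_t\eta_t^T(Q_t^\circ)^2$ converges in $L^1$ to the loss times $\mathbb E[\eta_t\eta_t^T]$. This uses the ergodic theorem and the independence of $\eta$ and $Q^\circ$. Therefore

$$M\,\mathbb E[Z_nZ_n^T]\,M\preceq\sigma_u^2\left\langle\frac{\nabla G\,\nabla G^*\,(\Phi+r_1)}{(\Phi+r_1)^2}\right\rangle+o(1)=M+o(1).\qquad\square$$

## 4. A LIMIT FOR ALL THRESHOLD STRATEGIES

In this section the noise is Gaussian and, after rescaling, $\sigma=1$. We condition on the inputs and the random numbers, and subtract $GU_t$ from the output and the thresholds. The thresholds are then functions of the earlier readings only.

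Let $\Sigma$ be the covariance matrix of $V=(V_1,\dots,V_n)$. The possible sequences of readings partition $\mathbb R^n$ into finitely many boxes. Let $J(\psi)$ be the Fisher information about $\varepsilon$, at $\varepsilon=0$, in the box that contains $V+\varepsilon\psi$. It is a nonnegative quadratic form in $\psi$.

Let $D_t$ be the distance from $V_t$ to the nearest threshold used at time $t$.

### 4.1 Information and Distance to the Thresholds

The first lemma holds for any positive definite $\Sigma$. On average, a reading is worth no more than a linear measurement with noise of standard deviation $D_t/2$.

*Lemma 3.* $J(\psi)\le\mathbb E\big[\psi^T\big(\Sigma+\tfrac14\operatorname{diag}(D_t^2)\big)^{-1}\psi\big]$.

*Proof.* Fix a box $\mathcal B=\prod I_t$ with nonempty interior, and let $P(\varepsilon)=\mathbb P(V+\varepsilon\psi\in\mathcal B)$. Let $d_t(v_t)$ be the distance from $v_t$ to the complement of $I_t$, capped at a large constant. Define

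$$\Delta(v)=\tfrac14\operatorname{diag}(d_t^2),\qquad\xi(v)=(\Sigma+\Delta)^{-1}\psi,\qquad w(v)=\Delta\xi=\psi-\Sigma\xi .$$

The field $w$ is bounded and Lipschitz, and $|w_t|$ is at most a constant times $d_t$. For small $\varepsilon$, the map $v\mapsto v+\varepsilon w(v)$ is therefore a bi-Lipschitz bijection of $\mathbb R^n$. It preserves the interior of $\mathcal B$ and the complement of that interior.

Let $\gamma$ be the density of $V$. Changing variables gives

$$P(\varepsilon)=\int_{\mathcal B}\gamma(v-\varepsilon\Sigma\xi)\det(I+\varepsilon\nabla w)\,dv .$$

Write the integrand as $e^{f_\varepsilon(v)}$. At $\varepsilon=0$ we have $(\log P)''=\mathbb E[f''\mid\mathcal B]+\operatorname{Var}(f'\mid\mathcal B)$. Hence

$$-(\log P)''(0)\le\mathbb E\big[\xi^T\Sigma\xi+\operatorname{tr}((\nabla w)^2)\,\big|\,V\in\mathcal B\big].$$

Let $\Pi=I-\Delta^{1/2}(\Sigma+\Delta)^{-1}\Delta^{1/2}$, so that $0\preceq\Pi\preceq I$. Differentiating $w=\psi-\Sigma\xi$ gives, almost everywhere,

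$$\nabla w=\Sigma(\Sigma+\Delta)^{-1}\Delta^{1/2}\operatorname{diag}(d_t'\xi_t)=\Delta^{1/2}\,\Pi\operatorname{diag}(d_t'\xi_t).$$

Since $|d_t'|\le1$, cyclicity of the trace yields

$$\operatorname{tr}((\nabla w)^2)\le\big\|\Pi\operatorname{diag}(d_t'\xi_t)\Delta^{1/2}\big\|_F^2\le\xi^T\Delta\xi .$$

Thus $-(\log P)''(0)\le\mathbb E[\psi^T(\Sigma+\Delta)^{-1}\psi\mid V\in\mathcal B]$.

The sum of $-P(0)(\log P)''(0)$ over all boxes is $J(\psi)$. Sum the inequality and let the cap tend to infinity. $\square$

### 4.2 How Often the Thresholds Come Close

It remains to show that no strategy can make $D_t$ small too often. We use perturbations of the noise that move the present output but hardly move the past.

Let $W\triangleq8p^3$. Call $\lambda>0$ a *test level* if the following two conditions hold.

**(T1)** For every $j\ge1$ there is a sequence $(g_k)_{k\le0}$ with

$$g_0=1,\qquad g_{-j}=0,\qquad\sum_{k<0}|g_k|\le\frac1{2L},\qquad\sum_{k\le0}(Ag)_k^2\le\lambda^2 .$$

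**(T2)** There is a sequence $\chi$ supported in $[-W,W]$ with $\chi_0=1=\max|\chi_k|$ and $\|A\chi\|\le WL\lambda$.

We need one fact about $V$. Let $(g_k)_{k\le t}$ be bounded with $Ag$ square summable, and set $Z=\sum_{k\le t}(Ag)_kN_k$. Then $\operatorname{Cov}(V_k,Z)=g_k$ for $k\le t$. With $\gamma_t$ and $\Sigma_t$ denoting the density and covariance of $(V_1,\dots,V_t)$, and $g$ restricted to $[1,t]$, it follows that

$$-\partial_g\log\gamma_t=\mathbb E[Z\mid V_1,\dots,V_t],\qquad g^T\Sigma_t^{-1}g\le\sum_{k\le t}(Ag)_k^2 .\tag{8}$$

*Lemma 4.* Assume (T1), and let $y=\sqrt{2\log(e+1/\lambda)}$. For all $i\ne t$ and $\delta>0$,

$$\mathbb P(D_i\le\delta,\ D_t\le\delta)\le12\,y\,(L\lambda)^2\delta^2 .$$

*Proof.* Let $x_t$ range over all functions of $Y_1,\dots,Y_{t-1}$. Define

$$\alpha_1=\sup\frac{\mathbb P(|V_t-x_t|\le\delta)}\delta,\qquad\alpha_2=\sup\frac{\mathbb P(|V_i-x_i|\le\delta,\ |V_t-x_t|\le\delta')}{\delta\,\delta'} .$$

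The suprema are over such functions, over $\delta,\delta'>0$ and over the times ($i<t\le n$ in $\alpha_2$). Both are at most one, because $V_t$ has conditional variance one given its past.

Fix $t$. Let $E$ be either the sure event or $\{|V_i-x_i|\le\delta\}$ with $i<t$. Take $g$ from (T1), shifted so that $g_t=1$. In the second case choose it with $g_i=0$.

For each value $\mathbf y$ of the first $t-1$ readings, the event that $E$ and $\mathbf y$ both occur is a box $\mathcal B_{\mathbf y}\subset\mathbb R^{t-1}$. Put $f_{\mathbf y}(x)=\int_{\mathcal B_{\mathbf y}}\gamma_t(v,x)\,dv$. Since $\sup f_{\mathbf y}\le\frac12\int|f_{\mathbf y}'|$,

$$\frac{\mathbb P(E,\ |V_t-x_t|\le\delta')}{\delta'}\le\sum_{\mathbf y}\int|f_{\mathbf y}'| .$$

In $f'_{\mathbf y}$, write $\partial_t=\partial_g-\sum_{k=1}^{t-1}g_k\partial_k$. By (8), the first term contributes at most $\mathbb E[|Z|\,\mathbb I(E)]$.

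The term $\partial_k$ integrates to the faces of $\mathcal B_{\mathbf y}$ that are normal to the $k$-th axis. For $k\ne i$ these faces lie at thresholds of time $k$. Their total mass, summed over $\mathbf y$, is $\lim_{h\downarrow0}\mathbb P(E,\,D_k\le h)/h$. This is at most $(L-1)\alpha_1$ in the first case and $(L-1)\alpha_2\delta$ in the second. The term $k=i$ is absent.

In the first case we obtain $\alpha_1\le\lambda+\alpha_1/2$, so $\alpha_1\le2\lambda$.

In the second case, write $Z=Z'+(Ag)_iN_i$. Then

$$|Z|\le2y\lambda+|Z'|\,\mathbb I(|Z'|>y\lambda)+\lambda|N_i|\,\mathbb I(|N_i|>y).$$

We know that $\mathbb P(E)\le2\lambda\delta$. Given all the other noises, $E$ confines $N_i$ to an interval of length $2\delta$. Moreover, $y\ge1$ and $e^{-y^2/2}\le\lambda$. So the three terms contribute at most $4y\lambda^2\delta$, $\lambda^2\delta$ and $y\lambda^2\delta$ to $\mathbb E[|Z|\,\mathbb I(E)]$.

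Hence $\alpha_2\le6y\lambda^2+\alpha_2/2$. A union bound over the pairs of thresholds completes the proof. $\square$

The next lemma uses (T2) to show that one isolated close threshold reveals little. Lemma 4 handles the rest.

*Lemma 5.* If $\lambda$ is a test level and $\Lambda=p+\log(e+1/\lambda)$, then for every $n$ and every strategy

$$J(\psi)\le K\,p^6\Lambda^{3/2}(L\lambda)^2\|\psi\|^2 .$$

*Proof.* Since $|A|\le2^p$, we have $\Sigma\succeq4^{-p}I$. Therefore

$$\Sigma+\tfrac14\operatorname{diag}(D_t^2)\succeq\tfrac12\Sigma+\tfrac14\operatorname{diag}(D_t^2+4^{-p}).$$

For positive definite $P_1,P_2$,

$$\psi^T(P_1+P_2)^{-1}\psi=\min_v\big\{v^TP_1^{-1}v+(\psi-v)^TP_2^{-1}(\psi-v)\big\}.\tag{9}$$

By Lemma 3, for any random vector $v$,

$$J(\psi)\le\mathbb E\Big[2v^T\Sigma^{-1}v+4\sum_t\frac{(\psi_t-v_t)^2}{D_t^2+4^{-p}}\Big].\tag{10}$$

Call $i\in[1,n]$ a *leader* if $D_i<D_t$ for every other $t\in[1,n]$ with $|t-i|\le3W$. Leaders are more than $3W$ apart. Take

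$$v_t=\sum_{\text{leaders }i}\psi_i\,\chi_{t-i}.$$

The images of these summands under $A$ have disjoint supports. So (8) gives $v^T\Sigma^{-1}v\le(WL\lambda)^2\|\psi\|^2$.

At a leader, $\psi_t-v_t=0$. At any other time, $(\psi_t-v_t)^2\le2\sum_{|i-t|\le W}\psi_i^2$.

If $t$ is not a leader, then $D_i\le D_t$ for one of at most $6W$ nearby times $i$. By Lemma 4,

$$\mathbb P(t\text{ is not a leader},\ D_t^2\le u)\le\mu u,\qquad\mu\triangleq72\,Wy(L\lambda)^2 .$$

Comparison with the uniform distribution on $[0,1/\mu]$ gives

$$\mathbb E\left[\frac{\mathbb I(t\text{ is not a leader})}{D_t^2+4^{-p}}\right]\le\mu\log(1+4^p/\mu)\le2\mu\Lambda .$$

Substitute these bounds into (10) and use $y\le\sqrt{2\Lambda}$. $\square$

### 4.3 Test Levels from Shannon's Formula

*Lemma 6.* (a) For $R\ge1$ there is a sequence $\chi$ supported in $[-W,W]$ with

$$\chi_0=1=\max|\chi_k|,\qquad\sum|\chi_k|\le W,\qquad\|A\chi\|^2\le W/r(R).$$

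(b) For $R=\log(32WL)$, the number $\lambda=1/(2L\sqrt{r(R)})$ is a test level.

*Proof.* Write $r=r(R)$.

Part (a): let $H$ be the $W\times W$ Toeplitz matrix with symbol $|A|^2$. Then $\chi^TH\chi=\|A\chi\|^2$ for $\chi$ supported on $W$ consecutive integers.

By (2), $\langle\log(|A|^2+1/r)\rangle=2R$. A Toeplitz determinant is a product of finite-past prediction error variances, each at least the infinite-past one. So $\det(H+I/r)\ge e^{2RW}$.

On the other hand, $H=H_0^TH_0+H_1^TH_1$, where $H_0$ and $H_1$ are the first $W$ and the last $p$ rows of the convolution matrix of $A$. The matrix $H_0$ is unit triangular. Its inverse is a product of $p$ triangular matrices with entries of modulus at most one, so $\|H_0^{-1}\|\le W^p$. Also $\|H_1\|\le2^p$. Hence

$$\det H\le(1+4^pW^{2p})^p\le(4W)^{2p^2}\le e^W,$$

where the last step uses $\log(32p^3)\le4p$.

If $H\succeq I/r$, then $\det(H+I/r)\le(2e)^W<e^{2RW}$, a contradiction. So some $\chi\ne0$ has $\|A\chi\|^2<\|\chi\|^2/r$. Scale its largest entry to one and shift that entry to the origin.

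Part (b): let $\varrho=e^{-1/p}$ and $A_\varrho(z)=A(z/\varrho)$. The function $\log(|z^pA(z)|^2+|z^p|^2/r)$ is subharmonic, so its circular means increase with the radius. Comparing the radii $1$ and $e^{1/p}$ gives

$$\langle\log(|A_\varrho|^2+1/r)\rangle\ge2R-2 .$$

Let $V'=A_\varrho^{-1}N$, and let $N'$ be an independent standard white noise. Let $\mathcal E$ be the error of the best linear prediction of $V'_0$ from $(V'_k+\sqrt r\,N'_k)_{k<0}$. By the Kolmogorov–Szegő formula,

$$P\triangleq\operatorname{Var}\mathcal E\ge r(e^{2R-2}-1)\ge re^{2R}/16 .$$

For $k\le0$ put $h_k=\operatorname{Cov}(\mathcal E,V'_k)/P$. Then $h_0=1$ and $\operatorname{Cov}(\mathcal E,N_k)=P(A_\varrho h)_k$. Orthogonality to the observations gives $\operatorname{Cov}(\mathcal E,N'_k)=-Ph_k/\sqrt r$ for $k<0$. Bessel's inequality now yields

$$\sum_{k\le0}(A_\varrho h)_k^2+\frac1r\sum_{k<0}h_k^2\le\frac1P\le\frac{\epsilon^2}r,\qquad\epsilon\triangleq4e^{-R}=\frac1{8WL}.$$

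Set $g^\circ_k=\varrho^{|k|}h_k$, so that $(Ag^\circ)_k=\varrho^{|k|}(A_\varrho h)_k$. Then $g_0^\circ=1$ and, by Cauchy–Schwarz,

$$|g^\circ_{-j}|\le\epsilon,\qquad\sum_{k<0}|g_k^\circ|\le\epsilon\sqrt p,\qquad\sum_{k\le0}(Ag^\circ)_k^2\le\epsilon^2/r .$$

With $\chi$ from Part (a), define

$$g_k=\frac{g_k^\circ-g^\circ_{-j}\,\chi_{k+j}}{1-g^\circ_{-j}\,\chi_j},\qquad k\le0 .$$

The denominator is at least $1/2$. We have $g_0=1$, $g_{-j}=0$ and $\sum_{k<0}|g_k|\le4W\epsilon=1/(2L)$. The norm of $Ag$ on $k\le0$ is at most $4W\epsilon/\sqrt r=\lambda$. This proves (T1).

Condition (T2) holds because $\sqrt{W/r}=2\sqrt W\,L\lambda\le WL\lambda$. $\square$

*Theorem 2.* There is an absolute $K_0$ with the following property. Let Assumptions 1–3 hold with Gaussian noise, and put $R_+\triangleq\log(K_0p^7L)$. For any strategy, let $I_n$ be the Fisher information matrix about $b$ in the inputs, the random numbers and $Y_1,\dots,Y_n$. Then

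$$\frac1n\,I_n\preceq2M_b(r(R_+))+o(1),$$

where the $o(1)$ term depends neither on $b$ nor on the strategy.

*Proof.* Take $R$ and $\lambda$ from Lemma 6(b). By Lemma 1, $L^2r(R)\le S(R)\le S(1)\le(Kp)^{2p}$, so $\Lambda^{3/2}\le Kp^2$. Lemma 5 and (3) give, for a suitable $K_0$,

$$J(\psi)\le Kp^8\|\psi\|^2/r(R)\le\|\psi\|^2/r_+,\qquad r_+\triangleq r(R_+).$$

Lemma 3 also gives $J(v)\le v^T\Sigma^{-1}v$. Since $J(\psi)\le2J(v)+2J(\psi-v)$, identity (9) yields

$$J(\psi)\le2\,\psi^T(\Sigma+r_+I)^{-1}\psi .$$

Moving $b$ in a direction $\beta$ moves the output in the direction $\psi_t=(\beta(z)/A(z))U_t$, where $\beta(z)=\sum\beta_iz^{-i}$. Thus $\beta^TI_n\beta\le\mathbb E[J(\psi)]$.

The inverse of a compression of a positive operator is at most the compression of its inverse. So $(\Sigma+r_+I)^{-1}$ is at most the Toeplitz matrix with symbol $1/(\Phi+r_+)$. The expectation of the resulting quadratic form, divided by $n$, tends to $\beta^TM_b(r_+)\beta$. $\square$

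## 5. THE PRICE OF QUANTIZATION

In this section Assumptions 1–3 hold, the noise is Gaussian and $q>p$. With exact outputs, least squares estimates $b_1$ with asymptotic variance $\sigma^2/\sigma_u^2$ for every system. The reason is that $U_{t-1}$ is uncorrelated with the other regressors.

The *price* $\kappa_L(A)$ is the infimum of the numbers $\kappa$ with the following property. Some strategy and estimator, which may depend on $A$ and $\sigma$, estimate $b_1$ with asymptotic variance at most $\kappa\sigma^2/\sigma_u^2$ for every $b$ allowed by Assumption 3.

The *worst-case price* $\kappa_L(p)$ is the supremum of $\kappa_L(A)$ over the stable polynomials $A$. All bounds below are uniform in $q>p$, in $\sigma$ and in the input law.

*Theorem 3.* For every stable $A$,

$$\frac{S(R_+)}{48\,\sigma^2}\le\kappa_L(A)\le\frac{S(R_-)}{\sigma^2}.$$

The upper bound is achieved by the algorithm of Section 3.3, which knows neither $A$ nor $\sigma$.

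*Proof.* Part (i): the upper bound. For $\delta\in\mathbb R^{p+q}$, the stable filter $\delta^T\nabla G$ has first impulse response coefficient $\delta_{b_1}$. Jensen's inequality and Jensen's formula give

$$\delta^TM(r(R))\,\delta\ge\sigma_u^2\exp\big\langle\log|\delta^T\nabla G|^2-\log(\Phi+r(R))\big\rangle\ge\sigma_u^2\,\delta_{b_1}^2/S(R).$$

So the $b_1$ entry of $M(r(R))^{-1}$ is at most $S(R)/\sigma_u^2$. Apply Theorem 1.

Part (ii): from information to price. Suppose that $\beta_1=1$ and that $\beta^TI_n\beta\le n\mathcal I$ for all $b$, all strategies and all large $n$. We claim that

$$\kappa_L(A)\ge\sigma_u^2/(16\,\sigma^2\mathcal I).\tag{11}$$

Let $\delta=(n\mathcal I)^{-1/2}$. Along a path, the total variation distance is at most half the integral of the square root of the Fisher information. So the laws of the data at $b$ and $b+\delta\beta$ are within distance $1/2$. For any estimator of $b_1$, the probabilities of an error of at least $\delta/2$ at these two points therefore sum to at least $1/2$.

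Suppose that the asymptotic variance is at most $v$ at every allowed $b$. By Chebyshev's inequality, at each fixed $b$ this error probability has upper limit at most $4v\mathcal I$. Average over a ball of allowed values of $b$, and use Fatou's lemma. Shifting the ball by $\delta\beta$ changes the average by $o(1)$. We obtain $8v\mathcal I\ge1/2$, which proves (11).

Part (iii): the least favourable direction. Factor $\sigma^2+r(R_+)|A|^2=S(R_+)|F|^2$, where $F$ is a monic stable polynomial in $z^{-1}$ of degree at most $p$. Since $q>p$, we may take $\beta(z)=z^{-1}F(z)$. Then

$$\beta^TM_b(r(R_+))\beta=\sigma_u^2/S(R_+).$$

By Theorem 2, (11) applies with $\mathcal I=3\sigma_u^2/S(R_+)$. $\square$

For a binary sensor, the factor $p^7$ in $R_+$ would cost a power of $\log p$ in the worst case. The proof of the next theorem removes this loss by an explicit test sequence.

*Theorem 4.* (i) There are absolute constants $c,K>0$ such that, for all $p\ge1$ and $L\ge2$,

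$$\Big(c\Big(1+\frac p{\log L}\Big)\Big)^{2p}\le\kappa_L(p)\le\Big(K\Big(1+\frac p{\log L}\Big)\Big)^{2p}.$$

(ii) Let $p\to\infty$ with $(\log_2L)/p\to\gamma\in(0,\infty)$. Then $\kappa_L(p)^{1/(2p)}\to2^\gamma x_\gamma$, where $x_\gamma>0$ is the unique solution of

$$\Psi(x)\triangleq\Big\langle\log^+\frac1{x\,|1-z^{-1}|}\Big\rangle=\gamma\log2 .$$

The limit is greater than one if $\gamma<1$, and equal to one if $\gamma\ge1$.

(iii) If $L\ge2^p$, then $\kappa_L(p)\le1+K/\sqrt p$.

*Proof.* Let $\sigma=1$.

Part (i): the upper bound follows from Theorem 3, Lemma 1 and $R_-\ge c\log L$.

For the lower bound, let $\nu=\lceil2\log(2L)\rceil$, so that $3\le\nu\le6\log L$. If $\nu\ge p$, it suffices that $\kappa_L(p)\ge1/48$. Assume therefore that $\nu<p$, and take

$$A(z)=(1-az^{-1})^p,\qquad a=1-\nu/p .$$

We show that $\lambda=(K\nu/p)^p$ is a test level for a large absolute $K$.

Let $\rho=p^2/\nu$ and $\operatorname{sinc}u=(\sin u)/u$. Given $j\ge1$, put $g_{-t}=f(t)$, where $f$ is the entire function

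$$f(w)=\Big(1-\frac wj\Big)\,e^{-\nu w/\rho}\,\prod_{k=1}^\nu\Big(1-\frac wk\Big)\,\Big(\operatorname{sinc}\big(e\sqrt{w/\nu}\big)\Big)^{2\nu+6}.$$

We have $f(0)=1$, and $f$ vanishes at $j$ and at $1,\dots,\nu$. For integers $t>\nu$,

$$|f(t)|\le t\Big(\frac{et}\nu\Big)^\nu\Big(\frac\nu{e^2t}\Big)^{\nu+3}=\frac{\nu^3e^{-\nu-6}}{t^2}.$$

Hence $\sum_{t\ge1}|f(t)|\le\nu^2e^{-\nu-6}\le e^{-\nu/2}\le1/(2L)$.

Next, let $t\ge0$, let $w$ be within distance $\rho$ of $[t,t+p]$, and put $u=2+t/\rho$. Then

$$|w|\le\rho u,\qquad\operatorname{Re}w\ge\rho(u-3),\qquad|\operatorname{Im}\sqrt w|\le\sqrt\rho .$$

The four factors of $f(w)$ are bounded in modulus, respectively, by

$$\rho(1+u),\qquad e^{3\nu-\nu u},\qquad\big(e(p/\nu)^2(1+u)\big)^\nu\le e^{2p}(1+u)^\nu,\qquad e^{4ep}.$$

The last bound uses $|\operatorname{sinc}\zeta|\le e^{|\operatorname{Im}\zeta|}$. Since $1+u\le2e^{u/2}$ and $3\le\nu<p$, we get $|f(w)|\le K^pe^{-t/\rho}$.

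Let $\mathsf D$ be the forward difference operator. For $i\le p$, Cauchy's estimate gives

$$|\mathsf D^if(t)|\le\sup_{[t,t+p]}|f^{(i)}|\le i!\,\rho^{-i}K^pe^{-t/\rho}\le(\nu/p)^iK^pe^{-t/\rho}.$$

Now $(Ag)_{-t}=((1-a)-a\mathsf D)^pf(t)$, so $|(Ag)_{-t}|\le(2K\nu/p)^pe^{-t/\rho}$. Summing the squares and using $\rho\le p^2$ proves (T1).

For $|\omega|\le1/p$ we have $|A(e^{i\omega})|\le(2\nu/p)^p$. Restricting the integral in (2) to these frequencies gives $1/r(1)\le(2e^\pi\nu/p)^{2p}$. So (T2) follows from Lemma 6(a).

Since $L\le e^p$ and $\Lambda\le Kp\log(2p)$, Lemma 5 gives $J(\psi)\le(K\nu/p)^{2p}\|\psi\|^2$. Take $\beta(z)=z^{-1}A(z)$, for which $\psi_t=U_{t-1}$. Then, for every $n$,

$$\beta^TI_n\beta\le n\,\sigma_u^2\,(K\nu/p)^{2p}.\tag{12}$$

The lower bound follows from (11), because $1+p/\log L\le7p/\nu$.

Part (ii): by Theorem 3 and Lemma 1,

$$S_p(R_+)/48\le\kappa_L(p)\le S_p(R_-),$$

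and both $R_\pm/p$ tend to $\gamma\log2$. Write the noise level of $(1-z^{-1})^p$ at rate $R$ as $x^{2p}$. By (2),

$$\Psi(x)\le R/p\le\Psi(x)+(\log2)/(2p).$$

The function $\Psi$ is continuous and decreases strictly from $\infty$ to $0$. Hence $x\to x_\gamma$, and $S_p(R_\pm)^{1/(2p)}=xe^{R_\pm/p}\to2^\gamma x_\gamma$.

Finally, $\Psi(x)\ge-\log x$, with equality exactly when $x\le1/2$. Since $\Psi(1/2)=\log2$, equality holds at $x_\gamma$ exactly when $\gamma\ge1$.

Part (iii): write $S=S(R_-)$ and $r=r(R_-)$, so that $r\le S/(c_04^p)$. By Jensen's inequality,

$$S=\exp\langle\log(1+r|A|^2)\rangle\le1+r\langle|A|^2\rangle\le1+r\binom{2p}p\le1+\frac S{c_0\sqrt p}.$$

This proves the claim for large $p$. Lemma 1 covers the finitely many remaining orders. $\square$

*Remark 1.* Bound (12) holds at every sample size. For a binary sensor and $p\ge4$, the hard system has all its poles at $1-3/p$. Distinguishing $G$ from $G+\delta z^{-1}$, with both error probabilities at most $1/4$, then takes at least $(cp)^{2p}\sigma^2/(\sigma_u^2\delta^2)$ samples.

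*Remark 2.* The upper bound in Theorem 4(i) needs no stability margin, and this is due to feedback from the readings. Suppose that the thresholds ignore earlier readings, as an ordinary dither does. With $\sigma=1$, we then have $\mathbb P(D_t\le\delta)\le L\delta/\sqrt{\mathbb EV_t^2}$. Taking $v=0$ in (10) gives

$$J(\psi)\le2\pi L\,2^p\,\|\psi\|^2/\sqrt{\mathbb EV_t^2}.$$

By the argument for (11), the price of such strategies tends to infinity as a pole approaches the unit circle, already for $p=1$.

## 6. CONCLUDING REMARKS

A sensor with adjustable thresholds must spend its readings on following the noise in the output, and Shannon's formula measures the accuracy that is left. For Gaussian ARX systems with $q>p$, a binary sensor has a finite worst-case price at every order. That price is $p^{(2+o(1))p}$, and the critical resolution for avoiding an exponential price is one bit per pole.

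Some questions remain open. For an individual system, the rates in Theorems 1 and 2 differ by $O(\log2p)$. For a binary sensor, the constants $c$ and $K$ in Theorem 4(i) are far apart. The lower bounds are proved only for Gaussian noise.

The algorithm of Section 3.3 establishes what is attainable, but it searches a list of rules and is not meant for implementation. A simple recursive method with the same guarantee would be valuable. The consistency of Algorithm II of Csáji and Weyer [2012] is not settled here.
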